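# A Sharp Threshold for the Value of Stale Channel State Information in Remote State Estimation over Finitely Dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies how much outdated channel state information (CSI) can enlarge the stability region of a multi-sensor, multi-frequency remote estimator, compared with frequency hopping fixed in advance. We consider finite-state (semi-)Markov channels whose states more than $k$ slots apart are independent, and whose frequencies each deliver a packet with average probability at most $p$. CSI delayed by $\tau>k$ slots is then independent of the current channel state. We show that it can still decide stability, and that its largest relative gain over this class has a sharp transition at $p_k=k^k/(k+1)^{k+1}$. Below $p_k$, the largest gain is positive but exponentially small in $\tau$, whatever the numbers of states and frequencies. At $p_k$, it is of order $1/\tau$ up to a logarithmic factor. Above $p_k$, there is a channel on which every system can be stabilized under every finite delay, while fixed hopping fails for all sufficiently unstable systems.

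**Index Terms**—Stability of linear systems, remote estimation, delayed channel state information, Markov processes, Lovász local lemma.

## I. Introduction

Wireless monitoring of industrial plants requires many sensors to share a few fading frequency channels. When the plants are unstable, a long run of lost packets causes an exponentially large estimation error, and the choice of frequency can decide whether the average error is bounded. That choice relies on channel state information (CSI), which reaches the scheduler late. A designer therefore needs to know how old CSI can be before it stops mattering.

Stability of a single sensor over a Markov fading channel was studied in [1]. For several sensors and frequencies, a sufficient condition was given in [2] and a necessary and sufficient one in [3]. Liu, Quevedo, Vucetic and Li [4] treated semi-Markov channels, whose holding periods model the coherence time. They derived exact conditions for current CSI and for CSI that is one slot old, and compared the two. Their results do not say how much of the benefit of CSI survives a longer delay.

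It is natural to expect that nothing survives once the delay exceeds the coherence time, since such CSI cannot improve the success probability of any single transmission. Maddah-Ali and Tse [5] showed that completely stale CSI increases the rates of a multi-antenna broadcast channel. Their scheme codes over signals overheard by different receivers, which a gateway that only selects frequencies cannot do.

On the mathematical side, the closest work is on the Lovász local lemma. Building on Shearer [6], Liggett, Schonmann and Stacey [7] identified $p_k$ as the largest probability for which any finite number of $k$-dependent events can always be avoided. Mathieu and Temmel [8] constructed the extremal processes explicitly. These results give a common lower bound on the probability of a run of losses for all channels in a class. They do not compare adaptive and fixed frequency selection on the same channel.

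In this work, we make that comparison for channels whose states more than $k$ slots apart are independent and whose average delivery probabilities are at most $p$. The contributions are as follows.

- For $p\le p_k$, we bound the improvement that any policy with feedback delay $\tau$ can achieve over fixed hopping. The bound is exponentially small in $\tau$ for $p<p_k$ and is $O(\log\tau/\tau)$ for $p=p_k$. Its constants depend only on $k$ and $p$. It extends to approximately independent states, at the price of a smaller delivery probability.
- We construct channels showing that these rates cannot be improved, apart from the constant in the exponent and the logarithm. On one of them, with four states and two frequencies, every additional slot of delay strictly shrinks the stability region.
- For every $p>p_k$, we construct a channel on which arbitrarily old CSI removes the stability constraint altogether, whereas fixed hopping does not. Hence the threshold $p_k$ is exact.

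## II. System Model

We use the architecture of [4]. A gateway collects the local estimates of $N$ sensors and forwards them to a remote estimator over the frequencies $\mathcal M=\{1,\dots,M\}$. In each slot, a frequency carries at most one packet and a packet uses at most one frequency.

### A. Local and Remote Estimation

Process $n$ evolves as
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf v_n(t),$$
with independent white Gaussian noises, where $\mathbf w_n(t)$ has covariance $\mathbf W_n\succ0$. Sensor $n$ runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$.

The age of information $\phi_n(t)$ equals $1$ if a packet of sensor $n$ is delivered in slot $t-1$, and $\phi_n(t-1)+1$ otherwise, with $\phi_n(1)=1$. The remote mean-square error is $c_n(\phi_n(t))$, where
$$c_n(i)=\operatorname{Tr}\Big(\mathbf A_n^i\bar{\mathbf P}_n(\mathbf A_n^i)^\top+\sum_{j=0}^{i-1}\mathbf A_n^j\mathbf W_n(\mathbf A_n^j)^\top\Big).$$
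Throughout, $\rho_{\max}\triangleq\max_n\rho(\mathbf A_n)=\rho(\mathbf A_1)>1$. By the standard bounds on matrix powers, for each $\epsilon>0$ there are $\kappa_1,\kappa_2>0$ such that
$$c_1(i)\ge\kappa_1\rho_{\max}^{2i},\qquad c_n(i)\le\kappa_2(\rho_{\max}^2+\epsilon)^i\quad\text{for all }n,i.\tag{1}$$

**Definition 1 (Average Mean-Square Stability).** The remote estimator is stable if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathsf E[c_n(\phi_n(t))]<\infty .$$

### B. Fading Channel

As in [4], the channel state $h_t$ consists of the semi-Markov channel quality and its elapsed holding time. It is a finite, irreducible and aperiodic Markov chain, with transition matrix $\mathbf P$ and stationary row vector $\pi$. Unit holding periods are allowed, so every such chain is an instance of the model. We take $(h_t)_{t\in\mathbb Z}$ to be stationary.

Frequency $a$ fails in slot $t$ with probability $d_{h_t,a}\in[0,1]$ and delivers otherwise. Given the states, outcomes in different slots are independent.

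**Definition 2 (Channel Class).** For an integer $k\ge1$ and $p\in(0,1]$, the class $\mathcal C(k,p)$ consists of all channels, with any numbers of states and frequencies, such that
$$\mathbf P^{k+1}=\mathbf 1\pi,\qquad \sum_i\pi_i(1-d_{i,a})\le p\quad\text{for all }a\in\mathcal M .$$

The first condition says that the channel from slot $t+k+1$ onward is independent of the channel up to slot $t$. Thus $k$ plays the role of the coherence time.

### C. Transmission Scheduling Policy

**Assumption 1 (Feedback Delay $\tau\ge1$).** When it schedules slot $t$, the gateway knows the channel states and the acknowledgments up to slot $t-\tau$.

A policy may use all of this history and may randomize. The case $\tau=1$ is the delayed-CSI scenario of [3], [4]. In a *fixed-hopping policy*, each sensor is assigned a frequency sequence in advance, and the feedback only decides which sensors transmit.

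Let $\mathcal F_t$ be generated by the gateway's randomness and by the states and outcomes of all frequencies up to slot $t$. A *frequency rule* is a sequence of $\mathcal F_{t-\tau}$-measurable choices $a_t\in\mathcal M$, $t\geq 1$. Let $F_t$ be the indicator that $a_s$ fails in every slot $s=1,\dots,t$, with $F_t=1$ for $t\le0$, and put $f_t=\mathsf E[F_t]$.

## III. Stability Conditions

Let $f_T^\star$ be the minimum of $f_T$ over all frequency rules. With $\mathbf Q_a=\mathbf P\operatorname{diag}(d_{\cdot,a})$, a fixed word of frequencies fails throughout with probability
$$Z(a_1\cdots a_T)=\pi\mathbf Q_{a_1}\cdots\mathbf Q_{a_T}\mathbf 1 .$$
Let $z_T$ be the minimum of $Z$ over $\mathcal M^T$, and define
$$\lambda_\tau\triangleq\lim_{T\to\infty}(f_T^\star)^{1/T},\qquad\lambda_{\rm hop}\triangleq\lim_{T\to\infty}z_T^{1/T}.$$
The first result is a routine extension of the conditions in [3], [4] to arbitrary delay.

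**Theorem 1.** *For every channel of Section II-B, both limits exist. Under Assumption 1, the remote estimator can be stabilized if and only if $\rho_{\max}^2\lambda_\tau<1$. It can be stabilized by a fixed-hopping policy if and only if $\rho_{\max}^2\lambda_{\rm hop}<1$.*

Clearly $\lambda_1\le\lambda_2\le\dots\le\lambda_{\rm hop}$. We measure the largest possible benefit of delayed feedback by
$$G_k(p,\tau)\triangleq\sup\Big(1-\frac{\lambda_\tau}{\lambda_{\rm hop}}\Big)\in[0,1],$$
where the supremum is over the channels in $\mathcal C(k,p)$ with $\lambda_{\rm hop}>0$. Our main result is the following.

**Theorem 2.** *Let $k\ge1$ and $p_k=k^k/(k+1)^{k+1}$. Below, $c,C>0$ depend only on $k$ and $p$.*

*(a) If $0<p<p_k$, then for all $\tau\ge1$,*
$$(p/2)^\tau\le G_k(p,\tau)\le Ce^{-c\tau}.$$

*(b) If $p=p_k$, then for all $\tau\ge2$,*
$$\frac c\tau\le G_k(p,\tau)\le\frac{C\log\tau}{\tau}.$$

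*(c) If $p_k<p\le1$, then $G_k(p,\tau)=1$ for all $\tau\geq 1$. In fact, a single channel in $\mathcal C(k,p)$ has $\lambda_{\rm hop}\ge p/2$ and $\lambda_\tau=0$ for every $\tau$. The class also contains a two-frequency channel with $1-\lambda_\tau/\lambda_{\rm hop}\ge(p-p_k)/2$ for every $\tau$.*

**Remark 1.** For $\tau>k$, no rule delivers in a given slot with higher probability than the best single frequency. Stability, however, depends on the channel *conditioned on a long run of losses*, and this conditioning creates memory. The proof shows that the memory fades at a uniform exponential rate below $p_k$ and can last forever above it. Note that $p_1=1/4$, $p_2=4/27$ and $p_k\sim1/(ek)$.

We prove Theorem 1 first, and then the upper and lower bounds of Theorem 2.

### Proof of Theorem 1

Choosing $a_{t+\tau}$ at time $t$ is a finite-horizon Markov decision problem with multiplicative cost and finite state $(h_t,a_{t+1},\dots,a_{t+\tau-1})$. This is the usual state augmentation for delays [9]. By backward induction, $f_T^\star$ is attained by a deterministic rule that reads only $h_{1-\tau},\dots,h_{T-\tau}$.

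Shift this rule so that it starts reading at slot $s+1$, and let $D=1/\min_i\pi_i$. Given $\mathcal F_s$, the law of $h_{s+1}$ is at most $D\pi$. Hence the rule fails in all of the slots $s+\tau+1,\dots,s+\tau+T$ with conditional probability at most $Df_T^\star$. It follows that $f^\star_{T+\tau+T'}\le Df^\star_Tf^\star_{T'}$. By Fekete's lemma, $\lambda_\tau$ exists and $Df_T^\star\ge\lambda_\tau^{T+\tau}$.

*Necessity.* Under any policy, let $a_s$ be the frequency given to sensor 1, or frequency 1 if that sensor is not scheduled. This is a frequency rule, so $\mathsf{Prob}[\phi_1(t)>T]\ge f_T^\star$ for $T<t$. If $\rho_{\max}^2\lambda_\tau\ge1$, then (1) gives
$$\mathsf E[c_1(\phi_1(t))]\ge\kappa_1(\rho_{\max}^2-1)\sum_{T=1}^{t-1}\rho_{\max}^{2T}f_T^\star\longrightarrow\infty .$$

*Sufficiency.* We use the persistent serial scheduling of [4] on frames. Choose $T$ and $\epsilon$ so that $q=Df_T^\star$ satisfies $q(\rho_{\max}^2+\epsilon)^{T+\tau}<1$. Each frame has $\tau$ idle slots, followed by $T$ transmissions of one sensor under the optimal rule. After a frame with a delivery, the turn passes cyclically to the next sensor. The acknowledgments arrive during the idle slots.

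Given the past, a frame has no delivery with probability at most $q$. If $\phi_n(t)>(j+1)(T+\tau)$, then at most $N-1$ of the last $j$ complete frames had a delivery. For $j\ge N$, this has probability at most $j^{N-1}q^{j-N+1}$. By (1), $\mathsf E[c_n(\phi_n(t))]$ is bounded in $t$.

The same arguments, with fixed words and $z_T$ in place of rules and $f_T^\star$, prove the statements on fixed hopping. ∎

### Proof of the Upper Bounds in Theorem 2

The proof has four parts: 1) inequalities for runs of losses; 2) the bound at the threshold; 3) a forgetting property below the threshold; 4) its application to adaptive rules.

Let $p\le p_k$ and put
$$y=\frac k{k+1},\qquad\gamma=1-\frac p{p_k},\qquad x=y\Big(1+\frac\gamma k\Big).$$
Since $p_k=y^k(1-y)$, we have $x=1-py^{-k}$ and $kpy^{-k-1}=1-\gamma$.

We add an idle frequency $0$ that always fails, and extend every rule by $a_t=0$ for $t\le0$. Given a sequence of frequencies, write $\mathbf Q_{[s,t]}=\mathbf Q_{a_s}\cdots\mathbf Q_{a_t}$ and $Z_{[s,t]}=\pi\mathbf Q_{[s,t]}\mathbf 1$, where an empty product is the identity. For a row vector $\mu\ge0$, let $|\mu|=\mu\mathbf 1$.

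#### 1) Inequalities for runs of losses

**Lemma 1.** *Take a word $a_1\cdots a_L$, a row vector $\mu\ge0$ and a column vector $\psi\ge0$. Put*
$$l_t=|\mu\mathbf Q_{[1,t]}|\ \ (0\le t\le L),\qquad r_t=\pi\mathbf Q_{[t,L]}\psi\ \ (1\le t\le L),\qquad Y=\mu\mathbf Q_{[1,L]}\psi .$$
*Whenever the indices are in range,*
$$l_{t+1}\ge l_t-p\,l_{t-k},\qquad r_{t-1}\ge r_t-p\,r_{t+k},\tag{2}$$
$$Y\le2\,l_t\,r_{t+k+1},\tag{3}$$
$$2Y\ge l_t\,r_{t+k+1}-p\sum_{j=1}^k l_{t+j-k-1}\,r_{t+j+k+1}.\tag{4}$$
*If $\tau>k$, then every frequency rule satisfies $f_{t+1}\ge f_t-pf_{t-k}$ for all $t$.*

*Proof.* Normalize $\mu$ and regard it as the law of $h_0$. Then $l_t-l_{t+1}$ is the probability of failures through slot $t$ and a delivery in slot $t+1$. Dropping the requirements in slots $t-k+1,\dots,t$ leaves two independent events, with joint probability at most $p\,l_{t-k}$. The bound on $r_t-r_{t-1}$ follows in the same way by dropping slots $t,\dots,t+k-1$. The argument also applies to $f$, since $a_{t+1}$ is $\mathcal F_{t-k}$-measurable.

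Next, $Y$ is the expectation of $\psi(h_L)$ on the event that all slots fail. Dropping slots $t+1,\dots,t+k$ gives $l_tr_{t+k+1}$, which proves (3). The excess over $Y$ comes from a delivery in some slot $t+j$ with $1\le j\le k$. Dropping the $k$ slots on each side of that slot bounds its contribution by $p\,l_{t+j-k-1}r_{t+j+k+1}$. This proves (4). ∎

The factors 2 are superfluous here and are kept for Theorem 3. The rest of the upper-bound proof uses Definition 2 only through Lemma 1.

We compare with the extremal sequence of [6]–[8],
$$g_j=1\ \ (j\le0),\qquad g_j=g_{j-1}-p_kg_{j-k-1}\ \ (j\ge1).$$
Put $\tilde g_j=y^{-j}g_j$. For $j\ge1$, the recursion reads $\tilde g_j-\tilde g_{j-1}=(\tilde g_{j-1}-\tilde g_{j-k-1})/k$, so each increment is the average of the preceding $k$ increments. For $-k<j\le0$, the increments are $y^{-j}(1-y)\in[\frac1{e(k+1)},\frac1{k+1}]$. All later increments therefore lie in this interval and converge to some $A>0$. Consequently, for $j\ge1$,
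$$\tilde g_j\sim Aj,\qquad \tilde g_j\ge1+\frac j{e(k+1)},\qquad\frac{g_j}{g_{j-1}}\ge y\Big(1+\frac1{e(k+j)}\Big).\tag{5}$$

Let $l_0\ge l_1\ge\dots\ge0$ be any sequence satisfying the first inequality in (2). Call it *regular at* $t\ge k$ if $l_t\ge y^il_{t-i}$ for $i=1,\dots,k$. We use the same term for $(r_t)$ read backwards.

**Lemma 2.**

*(i) If $l$ is regular at $t$, then for all $s\ge t$ it is regular at $s$ and $l_{s+1}\ge xl_s$.*

*(ii) If $l$ is not regular at $t\geq k$, then $l_t\le y^{t-k}l_0$.*

*(iii) If $w$ has length $j$ and $w'$ is $w$ without its first or its last letter, then*
$$Z(w)\ge xZ(w'),\qquad Z(w)\ge y\Big(1+\frac1{e(k+j)}\Big)Z(w').$$
*If $\tau>k$, then $f_{t+1}\ge xf_t$ for every rule.*

*Proof.* (i) We have $l_{t+1}\ge(1-py^{-k})l_t=xl_t\ge yl_t$, so $l$ is regular at $t+1$. Now use induction.

(ii) By (i), $l$ is regular at no $s\in[k,t]$. For each such $s$, the number $y^{-s}l_s$ is smaller than one of its $k$ predecessors. Hence $y^{-t}l_t\le\max_{s<k}y^{-s}l_s\le y^{-k}l_0$.

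(iii) Take $\mu=\pi$ and $\psi=\mathbf 1$, and pad $w$ with idle slots at both ends. Then $l$ and the reversed $r$ start with $k+1$ ones, as does $(f_t)_{t\ge-k}$, so (i) applies. Moreover, their successive ratios satisfy $\varrho_j\ge1-p_k/(\varrho_{j-1}\cdots\varrho_{j-k})$. The ratios of $g$ satisfy this with equality, from the same initial values. Induction gives $\varrho_j\ge g_j/g_{j-1}$, and (5) completes the proof. ∎

Inequality (2) and Lemma 2(iii) are the one-dimensional local lemma of [6], [7]. The key additional fact is that (4) remains effective up to the same threshold. If $l$ is regular at $t$ and $r$ is regular at $t+k+1$, each product in the sum in (4) is at most $y^{-k-1}l_tr_{t+k+1}$. Therefore
$$2Y\ge\gamma\,l_t\,r_{t+k+1}.\tag{6}$$

#### 2) The bound at the threshold

Fix a rule, let $\tau\ge3k+1$, and put $L=\tau-k$. Given $\mathcal F_{t-k}$, the frequencies $a_{t-k+1},\dots,a_{t+L}$ are already determined. Apply (4) to this word, with $\psi=\mathbf 1$ and with $\mu$ equal to $F_{t-k}$ times the point mass at $h_{t-k}$. Bounding the ratios of the $r$'s by Lemma 2(iii), we get
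$$2\,\mathsf E[F_{t+L}\mid\mathcal F_{t-k}]\ge Z_{[t+k+1,t+L]}\;\mathsf E\Big[F_t-\frac{1-\gamma}{k}\cdot\frac{eL}{eL+1}\sum_{i=1}^ky^iF_{t-i}\,\Big|\,\mathcal F_{t-k}\Big].\tag{7}$$
Here $Z_{[t+k+1,t+L]}$ is the function $Z$ evaluated at the realized word. For $t\ge0$ it is at least $z_{L-k}$. Divide (7) by it, take expectations, and use $y^if_{t-i}\le f_t$. This gives
$$\frac{2f_{t+L}}{z_{L-k}}\ge\frac{f_t}{eL+1}.$$

By (3), $z_{T+k+T'}\le2z_Tz_{T'}$, so $2z_{L-k}\ge\lambda_{\rm hop}^L$. Since $4(eL+1)\le13L$, every rule satisfies $f_{t+L}\ge f_t\lambda_{\rm hop}^L/(13L)$. Iterating, we obtain
$$1-\frac{\lambda_\tau}{\lambda_{\rm hop}}\le1-(13L)^{-1/L}\le\frac{\log(13L)}{L}.$$
This proves the upper bound in (b). Smaller values of $\tau$ are covered by enlarging $C$.

#### 3) Forgetting below the threshold

From now on $p<p_k$, so $\gamma>0$ and $x>y$. The next lemma says that the chance of one more loss, after a long run, hardly depends on how the run began. The error term is additive because the run may be impossible from some initial states.

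**Lemma 3.** *There are $C,c>0$, depending only on $k$ and $p$, such that for every $L>k$, every word $a_1\cdots a_{L+1}$ and every row vector $\mu\ge0$,*
$$\big|\mu\mathbf Q_{[1,L+1]}\mathbf 1-\xi\,\mu\mathbf Q_{[1,L]}\mathbf 1\big|\le Ce^{-cL}\,|\mu|\,Z_{[k+1,L]},\qquad\xi=\frac{Z_{[k+1,L+1]}}{Z_{[k+1,L]}} .$$

*Proof.* By (3), the left side is at most $2|\mu|Z_{[k+1,L]}$, so we may assume that $L$ is large. Put
$$R_t=\mathbf Q_{[t+1,L]}\mathbf 1,\qquad R'_t=\mathbf Q_{[t+1,L+1]}\mathbf 1,\qquad\zeta_t=Z_{[t+k+1,L]},\qquad b=\gamma y^k/2 .$$
For $0\le t\le L-3k-1$, let $\mathcal K_t$ be the set of nonzero $\mu\ge0$ for which $(|\mu\mathbf Q_{[t+1,t+i]}|)_{i\ge0}$ is regular at $i=k$. By (3), (6) and Lemma 2(iii),
$$\mu R_t\le2|\mu|\zeta_t\quad(\mu\ge0),\qquad\mu R_t\ge b|\mu|\zeta_t\quad(\mu\in\mathcal K_t).\tag{8}$$
Let $\omega_t$ be the diameter of $\{\mu R'_t/\mu R_t:\mu\in\mathcal K_t\}\subset[0,1]$. We show that it contracts, by a Doeblin-type splitting.

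Fix $m\ge3k+1$ with $2y^{m-3k-1}\le bx^m/2$, and let $s=t+m\le L-3k-1$. Put $\nu=\pi\mathbf Q_{[t+2k+1,s]}$. By Lemma 2(iii), $\nu\in\mathcal K_s$ and $|\nu|\ge x^m$.

Call a state $j$ *good* if the sequence $(\pi\mathbf Q_{[i,s]})_j$, for $i=s,s-1,\dots$, is regular at $i=t+2k+1$. This sequence satisfies (2), with $\psi$ the $j$th unit vector. By Lemma 2(ii), every other state has $\nu_j\le y^{m-3k-1}\pi_j$. Let $\nu^\circ$ be the restriction of $\nu$ to the good states. Then (8) gives
$$\nu^\circ R_s\ge(b|\nu|-2y^{m-3k-1})\zeta_s\ge\tfrac b2|\nu|\zeta_s .$$

Take $\mu\in\mathcal K_t$ with $|\mu|=1$, and put $\mu^+=\mu\mathbf Q_{[t+1,s]}$. Applying (6) to each good coordinate and (3) to every coordinate gives $b\nu^\circ\le\mu^+\le2\nu$. In particular, $\mu^+R_s\le4|\nu|\zeta_s$. Hence the normalized vectors
$$\hat\mu=\frac{\mu^+}{\mu^+R_s},\qquad\hat\nu=\frac{\nu^\circ}{\nu^\circ R_s}$$
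satisfy $\hat\mu\ge(b^2/8)\hat\nu$. Set $\delta=(1-y/x)b^2/8$ and $\mu^\dagger=\hat\mu-\delta\hat\nu$, so that $(y/x)\hat\mu\le\mu^\dagger\le\hat\mu$.

By Lemma 2(i), $\hat\mu$ keeps at least a fraction $x$ of its mass in each later slot. Since $(y/x)x^i\ge y^i$ for $i\ge1$, it follows that $\mu^\dagger\in\mathcal K_s$. Moreover,
$$\frac{\mu R'_t}{\mu R_t}=\delta\,\hat\nu R'_s+(1-\delta)\frac{\mu^\dagger R'_s}{\mu^\dagger R_s}.$$
The first term does not depend on $\mu$. Thus $\omega_t\le(1-\delta)\omega_{t+m}$, and so
$$\omega_k\le(1-\delta)^{\lfloor(L-4k-1)/m\rfloor}.$$

Finally, take any $\mu\ge0$ with $|\mu|=1$, and put $\mu'=\mu\mathbf Q_{[1,k]}$ and $\beta=\gamma y^k/k$. During slots $k+1,\dots,2k$, the mass descending from $\pi$ stays at least $y^k$. Adding $\beta\mu'$ therefore increases it by a factor of at most $1+\gamma/k=x/y$. As above, this shows that both $\pi$ and $\pi+\beta\mu'$ lie in $\mathcal K_k$. Since $\pi R'_k=\xi\,\pi R_k$, we conclude from (8) that
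$$\beta\,|\mu'(R'_k-\xi R_k)|\le\omega_k(\pi+\beta\mu')R_k\le3\omega_kZ_{[k+1,L]}.$$
This proves the lemma. ∎

#### 4) Adaptive rules below the threshold

Lemma 3 concerns a fixed word, whereas a rule chooses its word in response to the channel. We handle this by dividing the failure indicator by a weight that approximates $Z$ of the realized word. A drift inequality then controls the additive errors, much as in Harris-type ergodic theorems [10].

Fix a rule and a large $\tau$. Let $L=\tau-k$, and let $\eta=Ce^{-cL}$ be the constant of Lemma 3. Define
$$\xi_t=\frac{Z_{[t+k+1,t+L+1]}}{Z_{[t+k+1,t+L]}}\in[y,1],\qquad\Pi_t=\prod_{s<t}\xi_s,\qquad\Omega_t=\frac{Z_{[t+k+1,t+L]}}{\Pi_t}.$$
The product is well defined because $\xi_s=1$ for $s<-L$. Both $\Pi_t$ and $\Omega_t$ are $\mathcal F_{t-k}$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable. Put
$$v_t=\mathsf E[F_{t+L}/\Pi_t],\qquad u_t=\mathsf E[F_t\Omega_t].$$
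Then $u_t=v_t=1$ for $t\le-L$.

Apply Lemma 3 conditionally on $\mathcal F_t$, divide by $\Pi_{t+1}=\xi_t\Pi_t$, and use $\xi_t\ge1/2$. This gives
$$v_{t+1}\ge v_t-2\eta u_t.\tag{9}$$
By Lemma 2(iii),
$$\frac{\Omega_{t+1}}{\Omega_t}=\frac{Z_{[t+k+2,t+L+1]}}{Z_{[t+k+1,t+L+1]}}\le\frac1y,$$
so $y^i\Omega_t\le\Omega_{t-i}$. Dividing (7) by $\Pi_t$ and taking expectations now gives
$$u_t\le2v_t+\frac{1-\gamma}k\sum_{i=1}^ku_{t-i}.\tag{10}$$

Let $\vartheta=1-8\eta/\gamma$. For large $\tau$, we have $\vartheta>0$ and $(1-\gamma)\vartheta^{-k}\le1-\gamma/2$. Suppose that $u_s\le(4/\gamma)v_s$ for all $s\le t$, as holds for $t=-L$. Then (9) gives $v_{s+1}\ge\vartheta v_s$ for these $s$, and (10) gives
$$u_{t+1}\le\Big(2+\frac4\gamma(1-\gamma)\vartheta^{-k}\Big)v_{t+1}\le\frac4\gamma v_{t+1}.$$
By induction, $v_{T-L}\ge\vartheta^T$ for all $T\ge0$.

It remains to bound $\Pi_{T-L}$ from below on every sample path. Apply Lemma 3 to the realized word $a_{s+1}\cdots a_{s+L+1}$ and to $\mu=\pi\mathbf Q_{[1,s]}$. By Lemma 2(iii), the lower bound in (8) applies to this $\mu$. Hence
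$$Z_{[1,s+L+1]}\le(\xi_s+\eta/b)Z_{[1,s+L]}\le\xi_s(1+2\eta/b)Z_{[1,s+L]}.$$
Multiplying over $s=-L,\dots,T-L-1$ yields $z_T\le Z_{[1,T]}\le(1+2\eta/b)^T\,\Pi_{T-L}$. Therefore every rule satisfies
$$f_T\ge z_T(1+2\eta/b)^{-T}v_{T-L}\ge z_T\Big(\frac{\vartheta}{1+2\eta/b}\Big)^T .$$
It follows that $1-\lambda_\tau/\lambda_{\rm hop}\le(8/\gamma+2/b)\eta$. After enlarging $C$ to cover small $\tau$, this is the upper bound in (a). ∎

### Proof of the Lower Bounds in Theorem 2

In each construction, $h_t$ consists of the last $k+1$ terms, or the last two terms, of an i.i.d. finite-valued sequence. Such a chain is irreducible and aperiodic, and satisfies $\mathbf P^{k+1}=\mathbf 1\pi$.

#### 1) Below the threshold

Let $p\le1/2$, let $\sigma_t$ be independent uniform signs, and put $h_t=(\sigma_{t-1},\sigma_t)$. There are two frequencies, labeled $a=\pm1$, with
$$d_{h_t,a}=1-p+\tfrac p2\,\sigma_{t-1}(\sigma_t+a).\tag{11}$$
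This channel lies in $\mathcal C(k,p)$ for every $k\ge1$. For every rule and $t\ge1$,
$$\mathsf E[F_t\mid\mathcal F_{t-1}]=F_{t-1}\big(1-p+\tfrac p2a_t\sigma_{t-1}\big),\qquad\mathsf E[F_t\sigma_t\mid\mathcal F_{t-1}]=\tfrac p2F_{t-1}\sigma_{t-1}.$$
For a fixed word, the second identity gives $\mathsf E[F_t\sigma_t]=0$ for all $t\geq 0$. Hence $Z(w)=(1-p)^{|w|}$ and $\lambda_{\rm hop}=1-p$.

For a rule, the same identities give $f_t=(1-p)f_{t-1}$ for $1\le t<\tau$, and
$$f_t=(1-p)f_{t-1}+(p/2)^\tau\,\mathsf E[a_t\sigma_{t-\tau}F_{t-\tau}],\qquad t\ge\tau.\tag{12}$$
With $a_t=-\sigma_{t-\tau}$, the expectation equals $-f_{t-\tau}\le-f_{t-1}$. Thus $\lambda_\tau\le1-p-(p/2)^\tau$, which proves the lower bound in (a).

#### 2) At the threshold

We start from the following model [8, Model 8]. Take i.i.d. bits that equal 1 with probability $y$, and call the string $1^k0$ the *pattern*. It ends at a given position with probability $p_k$, and two occurrences cannot overlap. By the recursion for $g$, the probability that it ends at none of $j$ consecutive positions is $g_j$.

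Our channel makes it costly to deviate from a long sweep through the frequencies. Every sweep passes one slightly weakened frequency, and stale CSI indicates whether it is better to pass it early or late. We may assume that $\tau$ is large, since the channel (11) covers any finite set of delays.

*The channel.* Put $L=7\tau$. Take a tree consisting of a stem, with depths $1-k,\dots,2\tau$, and two arms, each with depths $2\tau+1,\dots,L$. For each node $v$ and slot $t$, draw an independent bit $X_t(v)$ that equals 1 with probability $y$.

Each node $v$ of positive depth is a frequency. With $v^{(j)}$ denoting its $j$th ancestor, it delivers in slot $t$ when
$$X_{t-k}(v^{(k)})=\dots=X_{t-1}(v^{(1)})=1,\qquad X_t(v)=0,$$
and fails otherwise. There are two exceptions, called *weak* nodes: the node of depth $3\tau$ on arm 1 and the node of depth $4\tau$ on arm 2. When the pattern occurs, they deliver only with probability $1-1/\tau$. This channel lies in $\mathcal C(k,p_k)$.

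The *offset* of a pair $(t,v)$ is $t-\operatorname{depth}(v)$. A transmission reads only bits with its own offset, so groups of transmissions with different offsets are independent.

*An adaptive rule.* A sweep uses a node of depth $t$ in slot $t$, for $t=1,\dots,L$, along the stem and one arm. Suppose that the arm is fixed and has its weak node at depth $\kappa$. The sweep can fail only if the pattern ends nowhere, or only at depth $\kappa$. By (5), its failure probability is
$$g_L+\frac{p_k}\tau\,g_{\kappa-k-1}\,g_{L-\kappa-k}=y^L\tau\,(7A+12B+o(1)),\qquad B\triangleq p_ky^{-2k-1}A^2,$$
for both $\kappa=3\tau$ and $\kappa=4\tau$.

Let $H$ be the event that the sweep's bits at depths $\tau-k+1,\dots,\tau$ all equal 1. The gateway knows whether $H$ occurred by slot $2\tau+1$. Let it take arm 2 on $H$ and arm 1 otherwise. On $H$, the first zero after depth $\tau$ completes the pattern. Hence the probability that $H$ occurs and the pattern ends only at depth $\kappa$ is
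$$g_{\tau-k}\,y^{\kappa-\tau+k-1}(1-y)\,g_{L-\kappa-k}=y^L\tau(L-\kappa)(B+o(1)).$$
Moving the weak node from depth $3\tau$ to depth $4\tau$ on $H$ thus lowers the failure probability by $y^L\tau(B+o(1))$. Successive sweeps have different offsets, so
$$\lambda_\tau^L\le y^L\tau\,(7A+11B+o(1)).\tag{13}$$

*Fixed hopping.* Let $K=7A+\frac{23}2B$, and define $\theta>0$ by $\theta^L=y^LK\tau$. We claim that $\lambda_{\rm hop}\ge\theta$ for large $\tau$.

Split any fixed word into groups by offset. By independence, it suffices to show that a group $v_1,\dots,v_m$, listed by strictly increasing depth, fails throughout with probability at least $\theta^m$. Let $E_i$ be the event that $v_i$ delivers. Let $s_i$ be the probability that none of $E_1,\dots,E_i$ occurs, with $s_i=1$ for $i\le0$. Since $E_i$ is independent of $E_1,\dots,E_{i-k-1}$, the argument for (2) gives
$$s_i=s_{i-1}-p_ks_{i-k-1}+\Delta_i,\qquad\Delta_i\ge0 .$$
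Solving this linear recursion shows that $s_i\ge g_i$ for all $i$, and
$$s_m=g_m+\sum_{i=1}^m\Delta_i\,g_{m-i-k}.\tag{14}$$
We must show that $y^{-m}s_m\ge(K\tau)^{m/L}$. Put $m_0=L-\tau/\sqrt{\log\tau}$.

*Case 1: $m\le m_0$.* By (5), it suffices that $1+m/(e(k+1))\ge(K\tau)^{m/L}$. This holds at $m=0$. It also holds at $m=m_0$, where the right side is $o(\tau)$. By convexity it holds in between.

*Case 2: $m>m_0$, and some $v_i$ is weak.* Only $o(\tau)$ depths are missing from the group, so $m=(7+o(1))\tau$, and $i$ is $(3+o(1))\tau$ or $(4+o(1))\tau$. Since $\mathsf{Prob}[E_i]=p_k(1-1/\tau)$, we have $\Delta_i\ge(p_k/\tau)g_{i-k-1}$. Then (14) gives
$$y^{-m}s_m\ge\tau(7A+12B-o(1))\ge K\tau .$$

*Case 3: $m>m_0$, and no $v_i$ is weak.* Consider the nodes of the group with depths in $[2.5\tau,4.5\tau]$. We claim that two of them, $v_j$ and $v_i$ with $i-k\le j<i$, read disjoint sets of bits. Otherwise, successive nodes would lie on the same arm, and nodes $k$ apart in the list would differ in depth by at most $k$. The nodes would then occupy consecutive depths on one arm. As only $o(\tau)$ depths are missing, they would include a weak node, a contradiction.

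On $E_j\cap E_i$, every other node that shares a bit with $v_j$ or $v_i$ fails, because it lies on the same arm and patterns cannot overlap. The remaining nodes are independent of $E_j\cap E_i$. Hence, with probability at least $p_k^2s_{i-k-1}$, both $E_j$ and $E_i$ occur while $E_1,\dots,E_{i-k-1}$ do not. This event is counted in $p_ks_{i-k-1}$ but not in $s_{i-1}-s_i$. So $\Delta_i\ge p_k^2g_{i-k-1}$. Both $i$ and $m-i$ are at least $(2.5-o(1))\tau$. By (5) and (14), $y^{-m}s_m$ is at least a positive constant times $\tau^2$, which exceeds $K\tau$.

This proves that $\lambda_{\rm hop}\ge\theta$. Together with (13),
$$\Big(\frac{\lambda_\tau}{\lambda_{\rm hop}}\Big)^{7\tau}\le\frac{7A+11B+o(1)}{7A+\frac{23}{2}B}.$$
The limit of the right side is less than 1 and depends only on $k$. This gives the lower bound in (b).

#### 3) Above the threshold

Let $p>p_k$. We use a time-varying form of the pattern model, as in [8, Sec. 4.2], to drive a run of losses into a rare set of states. Within that set, further losses preserve one hidden bit indefinitely.

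Put $q_j=1$ for $j\le0$, and
$$q_j=\max\Big\{p,\;1-\frac p{q_{j-1}\cdots q_{j-k}}\Big\},\qquad j\ge1 .$$
By induction, this sequence is nonincreasing. If it never reached $p$, its limit $q$ would satisfy $p=q^k(1-q)\le p_k$. Hence $q_L=p$ for some $L\ge1$.

Let $U_t$ be i.i.d. uniform on $[0,1]$, and put $I_1=[0,p/2]$ and $I_2=(p/2,p]$. There are $L+3$ frequencies, which deliver in slot $t$ exactly in the following cases.

- Frequency $j\in\{1,\dots,L\}$ delivers if $U_t>q_j$ and $U_{t-i}\le q_{j-i}$ for $i=1,\dots,k$.
- Frequency *hold* delivers if $U_{t-1}\in I_i$ and $U_t\notin I_i$ for some $i\in\{1,2\}$.
- Frequency *test* $i$, for $i=1,2$, delivers if $U_{t-1}\in I_i$.

Each of them delivers with probability at most $p$. Only finitely many intervals are involved, so $U_t$ can be quantized, and the channel lies in $\mathcal C(k,p)$.

Use frequencies $1,\dots,L$ in slots $1,\dots,L$. If all of them fail, induction gives $U_j\le q_j$ for $j\le L$, so $U_L\in I_i$ for some $i$. Use *hold* for the next $\tau-1$ slots. If these also fail, then $U_{L+\tau-1}\in I_i$. In slot $L+\tau$ the gateway knows $i$, and *test* $i$ delivers. Thus $f^\star_{L+\tau}=0$, and $\lambda_\tau=0$ for every $\tau$.

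Now take any fixed word of length $T$. Choose labels $i_T,\dots,i_0\in\{1,2\}$ backwards, starting from $i_T=1$. Put $i_{t-1}=3-i$ if $a_t$ is *test* $i$, and $i_{t-1}=i_t$ otherwise. If $U_t\in I_{i_t}$ for all $t=0,\dots,T$, every transmission fails. Hence $z_T\ge(p/2)^{T+1}$ and $\lambda_{\rm hop}\ge p/2$.

For the two-frequency channel, put $\epsilon=p-p_k$ and take a single sequence of i.i.d. bits that equal 1 with probability $y$. Let $H_t$ be the event that the bits in slots $t-k+1,\dots,t$ all equal 1. Both frequencies deliver when the pattern ends at $t$, that is, on $H_{t-1}\setminus H_t$. Apart from this, frequency 1 delivers with probability $\epsilon$ on $H_t$ and never off it. Frequency 2 delivers with probability $\epsilon$ off $H_t$ and never on it. This channel lies in $\mathcal C(k,p)$.

If the pattern ends in none of the slots $1,\dots,T$, the indicator of $H_t$ is nondecreasing on $0\le t\le T$. Consider the rule that uses frequency 1 exactly when $H_{t-\tau}$ occurred. On such a path, it selects the frequency with delivery probability $\epsilon$ in all but at most $2\tau$ slots. Therefore $f_T\le(1-\epsilon)^{T-2\tau}g_T$, and $\lambda_\tau\le y(1-\epsilon)$.

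On the other hand, all of $H_0,\dots,H_T$ occur with probability $y^{T+k}$. None of them occurs with probability $g_T-y^kg_{T-k}\sim kAy^T$. On one of these two events, a given fixed word has a positive delivery probability, namely $\epsilon$, in at most $T/2$ slots. Hence $\lambda_{\rm hop}\ge y\sqrt{1-\epsilon}$, and
$$1-\frac{\lambda_\tau}{\lambda_{\rm hop}}\ge1-\sqrt{1-\epsilon}\ge\frac\epsilon2 .$$
This completes the proof of (c). ∎

**Remark 2.** Theorem 2 describes the extreme case over a class, and the channels above are not meant as propagation models. The channel in (b) depends on $\tau$ and has $12\tau$ frequencies. We have not closed the logarithmic gap in (b) or determined the best exponent in (a).

**Extension Scenario:** A general semi-Markov channel forgets its past only approximately. The upper bounds tolerate this.

**Assumption 2 (Approximate Independence).** For some $k\ge1$, $p>0$ and $\alpha\in[0,1/2]$, and for all $i,j,a$,
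$$(1-\alpha)\pi_j\le[\mathbf P^{k+1}]_{i,j}\le(1+\alpha)\pi_j,\qquad\sum_i\pi_i(1-d_{i,a})\le\frac{1-\alpha}{(1+\alpha)^2}\,p .$$

For any $\alpha>0$, every channel of Section II-B satisfies the first condition once $k$ is large enough, although $p_k$ decreases with $k$.

**Theorem 3.** *Under Assumptions 1 and 2, $1-\lambda_\tau/\lambda_{\rm hop}$ satisfies the upper bound of Theorem 2(a) if $p<p_k$, and that of Theorem 2(b) if $p=p_k$. The constants depend only on $k$ and $p$.*

*Proof.* It suffices to check Lemma 1. Each use of independence in its proof now introduces a factor in $[1-\alpha,1+\alpha]$. The second condition in Assumption 2 absorbs this factor in (2) and in the inequality for $f$. Inequality (3) holds because $1+\alpha\le2$. For (4), the main term uses independence once and each subtracted term uses it twice, so
$$Y\ge(1-\alpha)\Big(l_tr_{t+k+1}-p\sum_{j=1}^kl_{t+j-k-1}r_{t+j+k+1}\Big).$$
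Since $Y\ge0$ and $\alpha\le1/2$, this implies (4). ∎

## IV. Numerical Examples

For the four-state channel (11) with $0<p<1/2$, the thresholds can be computed exactly. The number $\lambda_\tau$ is the largest real root $z$ of
$$z^{\tau-1}(1-p-z)=(p/2)^\tau .\tag{15}$$
Indeed, comparing the two sides at $p/2$ and at $1-p$ shows that $p/2<z<1-p$. By (12) and induction, every rule satisfies $f_t\ge zf_{t-1}$. For the rule $a_t=-\sigma_{t-\tau}$, induction shows that the ratios $f_t/f_{t-1}$ are nonincreasing. They converge to a root of (15), which must be $z$.

Because $z>p/2$, the root increases strictly with $\tau$. Hence
$$\lambda_1<\lambda_2<\lambda_3<\dots<\lambda_{\rm hop}=1-p,$$
although channel states two slots apart are independent. Table I lists the first values. For $p=0.4$, a system with $\rho_{\max}=1.35$ can be stabilized with CSI that is two slots old. It cannot be stabilized with a delay of three slots, or by fixed hopping.

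**Table I.** Values of $\lambda_\tau$ and $\lambda_{\rm hop}$ for the channel (11).

| $p$ | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | Fixed hopping |
|---|---|---|---|---|---|
| 0.2 | 0.7000 | 0.7873 | 0.7984 | 0.7998 | 0.8000 |
| 0.4 | 0.4000 | 0.5236 | 0.5759 | 0.5923 | 0.6000 |

To illustrate Theorem 2(c), take $k=1$ and $p=1/3>p_1$. Then $(q_1,q_2,q_3)=(2/3,1/2,1/3)$, so $U_t$ can be replaced by the roll of a fair die. The channel has 36 states and six frequencies, each of which loses at least two thirds of its packets on average. Nevertheless, a gateway with delay $\tau$ can guarantee a delivery within $\tau+3$ slots, and can therefore stabilize every system. No fixed-hopping policy stabilizes a system with $\rho_{\max}\ge\sqrt6$.

## V. Conclusions

We have determined when a long delay makes CSI uniformly negligible for the stability of remote estimation, relative to fixed hopping. For channels with dependence range $k$ and average delivery probabilities at most $p$, this happens exactly when $p\le k^k/(k+1)^{k+1}$. Above that value, the coherence time alone places no limit on the age of useful CSI. Future work includes closing the logarithmic gap at the threshold and finding the critical decay rate for a fixed number of frequencies.
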